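# Complete localization of the Instantaneous Normal Modes in one-dimensional liquids

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We prove that the Hessian of a one-dimensional liquid has no extended modes, under three assumptions. The positions form a translation invariant process of finite density. The particles in any bounded interval have a positive conditional density, given their number and the other particles. The stiffness $V''(r)$ is completely monotone and at most $Cr^{-\alpha}$, with $\alpha>1$. No independence or decay of correlations is needed. The whole spectrum is then almost surely pure point, and in long finite samples the fraction of modes with inverse participation ratio below $\epsilon$ vanishes with $\epsilon$. The result covers soft spheres $V=r^{-m}$, $m>1$, at every positive temperature and every activity, circular Riesz gases with $0<m<1$, and the logarithmic gas at every $\beta>0$.*

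The short-time motion of a liquid is governed by the Hessian of its energy at an equilibrium configuration. The eigenvectors of this matrix are the Instantaneous Normal Modes (INM) [1]. Their physical role depends on their spatial structure, since only extended modes can describe collective motion, and attempts to relate the INM to the glass transition rely on separating extended from localized modes [2].

Cavagna, Giardina and Parisi [3] computed the INM spectrum of one-dimensional soft spheres under the approximation that the couplings of different pairs are independent. Their simulations of this ensemble show a band of extended modes between two localization edges. Mobility edges have been studied in related random graph ensembles in [4,5]. The approximation discards the geometry of space, and it leaves open what happens in the liquid itself.

This letter answers that question in one dimension: **there is no extended band, at any positive temperature or density.** Under the assumptions listed in the abstract, we show that the infinite liquid has a complete basis of algebraically decaying modes (Theorem 1), and that typical modes of a finite sample have inverse participation ratio of order one (Theorem 2). For pure power laws the range $\alpha>1$ is the whole range in which the Hessian exists.

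For nearest-neighbour chains, localization is classical [6], and Kotani theory allows correlated disorder [7]. Those methods use transfer matrices, which are not available when all pairs interact. Jakšić and Molchanov [8] obtained localization for hopping exponents above 8. The closest result we know is that of Jiang and Shi [9], who prove pure point spectrum for exponents above $3/2$ with an independent random potential of any strength. Resonator systems with long-range couplings are treated in [10]. As far as we know, all these long-range results keep the sites fixed and rest on independent on-site variables. A liquid has no such variables. Its correlations may have long range, and moving one particle changes infinitely many matrix elements, with both signs.

We use several known tools: rare barriers [11], induction on scales [12], the factorization of long-range couplings through Hilbert–Schmidt operators (as in [9]), the criterion of Simon, Wolff and Howland [13], and the spectral shift formula [14]. Two steps are, to our knowledge, new. The first is an induction on scales in which the maximal ergodic inequality replaces independence. The second replaces monotone spectral averaging by a balance of forces. Modes confined to a null set of eigenvalues exert no force on any particle. Their stress is therefore constant along the line, and it must vanish because it is small across large holes.

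We now define the model. A simple point process $\omega$ on $\mathbb R$ is called a *liquid* if:

- **(L1)** its law is translation invariant and has finite density;
- **(L2)** for each bounded open interval $\Delta$, given $\omega\setminus\Delta$ and the number $k$ of points in $\Delta$, these points have an almost everywhere positive density on $\Delta^k$.

Leaving aside the trivial empty configuration, we label the points $\dots<x_0<0<x_1<\dots$. Almost surely $\omega$ contains no integer, and $\sum_{x\in\omega}(1+|x|)^{-q}<\infty$ for all $q>1$. The stiffness $J=V''$ is assumed to satisfy

$$J(r)=\int_0^\infty e^{-sr}\,\nu(ds),\qquad 0<J(r)\le Cr^{-\alpha}\quad(r>0),\tag{1}$$

with $\nu$ a positive measure and $\alpha>1$. It follows that $0<-J'(r)\le Cr^{-\alpha-1}$. The Hessian acts on $\ell^2(\omega)$, whose standard basis we write $e_x$ or $e_k$, by

$$(Af)(x)=\sum_{y\ne x}J(|x-y|)\,[f(x)-f(y)].\tag{2}$$

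The main examples are the following.

- For $V=r^{-m}$ with $m>1$, take any translation invariant Gibbs state [15]. Its density is at most the activity, and the density in (L2) is the Boltzmann factor. Here $\alpha=m+2$. This is the system of [3].
- For $0<m<1$, take the circular Riesz gas of [16]. Again $\alpha=m+2$.
- For $V=-\log r$, take the process $\mathrm{Sine}_\beta$ [17]. Here $\alpha=2$.

In the last two cases (L2) follows from the canonical Dobrushin–Lanford–Ruelle equations, proved in [16] and [18]. They state that the conditional density in (L2) is proportional to the Boltzmann factor of the interior points in a finite renormalized external field.

Throughout, $\kappa=(\alpha-1)/2>0$ and $\gamma=(\alpha+1)/2>1$. For operators, $\|\cdot\|$ is the **Hilbert–Schmidt** norm. Symbols such as $1_{>c}$ denote coordinate projections.

Our starting point is that every liquid has arbitrarily weak links. Put $\phi(c)=\sum_{x\in\omega}|x-c|^{-\gamma}$.

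**Lemma 1.** *Almost surely $\liminf\phi(c)=0$, both as $c\to+\infty$ and as $c\to-\infty$ through the integers.*

*Proof.* Suppose that $\mathcal A=\{\liminf_{c\to+\infty}\phi(c)>\epsilon\}$ has positive probability. This event is invariant under integer shifts, so Poincaré recurrence gives $\phi(0)>\epsilon$ almost surely on $\mathcal A$. It is also unaffected by changing finitely many points. Let

$$h_R=(R/2)^{-\gamma}\,\#(\omega\cap(-R,R))+\sum_{|x|\ge R}|x|^{-\gamma}.$$

Since $\mathbb Eh_R=O(R^{1-\gamma})$, the event $\mathcal A\cap\{h_R\le\epsilon\}$ has positive probability for large $R$. It depends only on the points outside $(-R,R)$ and on the number of points inside. By (L2), with positive conditional probability no point lies in $(-R/2,R/2)$. Then $\phi(0)\le h_R\le\epsilon$, a contradiction. The other direction is symmetric. ∎

Next we factorize the interaction across a point $c\notin\omega$. Define maps from $\ell^2(\omega)$ to $L^2(\nu)$ by

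$$(U_c^\pm f)(s)=\sum_{\pm(x-c)>0}e^{-s|x-c|}f(x),$$

and let $T_\ell$ be multiplication by $e^{-s\ell}$, a contraction. By (1), for $a<b$,

$$1_{>c}A1_{<c}=-(U_c^+)^*U_c^-,\qquad U_a^+1_{>b}=T_{b-a}U_b^+,\qquad U_b^-1_{<a}=T_{b-a}U_a^-,\tag{3}$$

$$\|T_\ell U_c^\pm\|^2=\sum_{\pm(x-c)>0}J(2|x-c|+2\ell).\tag{4}$$

In particular $\|U_c^\pm\|^2\le C\phi(c)$ whenever $\phi(c)\le1$.

This shows that $A$ is essentially self-adjoint on finitely supported vectors. Indeed, let $A^*f=\pm if$, and let $\chi$ project on an interval $(c',c)$ with $\phi(c),\phi(c')\le1$. Then

$$\|\chi f\|^2=|\mathrm{Im}\langle\chi f,A(1-\chi)f\rangle|\le C\,[\phi(c)+\phi(c')]\,\|f\|^2,$$

and Lemma 1 gives $f=0$.

From here until the end of Proposition 5 we allow the diagonal of $A$ to be *any* real random diagonal whose joint law with $\omega$ is invariant under integer shifts. The argument just given still applies, and all our estimates will be uniform in this choice.

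For a finite union of intervals $\Lambda$, the coupling between $\Lambda$ and its complement is bounded, so $A_\Lambda=1_\Lambda A1_\Lambda$ is self-adjoint on $\ell^2(\omega\cap\Lambda)$. Let $G_\Lambda=(A_\Lambda-\lambda-i\eta)^{-1}$, extended by zero, with $0<\eta\le1$. Restricting the resolvent equation to the right of $c$ gives

$$1_{>c}G_\Lambda1_{<c}=G_{\Lambda\cap(c,\infty)}(U_c^+)^*\,U_c^-G_\Lambda1_{<c}.\tag{5}$$

To a block $Q=(a,b)$ we associate its transmission,

$$\tau_Q=U_b^-G_Q(U_a^+)^*,\qquad\theta(Q)=\sup_\eta\|\tau_Q\|.$$

If $Q\subset\Lambda\subset(a,\infty)$, then $G_\Lambda1_Q=G_Q+G_\Lambda(U_b^+)^*U_b^-G_Q$. Together with (3) this gives

$$1_{>b}G_\Lambda(U_a^+)^*=1_{>b}G_\Lambda(U_b^+)^*\,(T_{b-a}+\tau_Q).\tag{6}$$

To bound the factors in these identities we average over $\lambda$ in a fixed bounded interval $I$. The next estimate is standard (compare [19]).

**Lemma 2.** *Let $0<q<1$. For the resolvent $G$ of any self-adjoint operator, and any Hilbert–Schmidt operators $B_1,B_2$,*

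$$\int_I\sup_\eta\|B_1G(\lambda+i\eta)B_2\|^q\,d\lambda\le C_{q,I}\,\|B_1\|^q\|B_2\|^q.$$

*Proof.* For a complex measure of total variation at most one, the supremum over $\eta$ of the modulus of its Cauchy transform exceeds $t$ on a set of length at most $C/t$ [20]. This proves the rank one case.

Let $g,g'$ be independent standard Gaussian sequences. The variable $\langle g,Mg'\rangle$ has second moment $\|M\|^2$ and fourth moment at most $C\|M\|^4$. Hölder's inequality gives $\|M\|^q\le C\,\mathbb E|\langle g,Mg'\rangle|^q$. Apply the rank one case to the vectors $B_1^*g$ and $B_2g'$, and average. ∎

Let $\mathbf P$ be the product of the law of the random operator and the uniform law of $\lambda\in I$. A family of nonnegative random variables is *tame* if $\mathbf P(X>t)\le Ct^{-p}$ for some $C,p>0$, uniformly over the family. Sums and products of boundedly many tame variables are tame. The letter $X$ will denote a tame variable that does not depend on $\eta$ and may change from line to line. For deterministic $c$ and $\ell\ge1$,

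$$\|U_c^\pm\|\le X,\qquad\|T_\ell U_c^\pm\|\le X\ell^{-\kappa},\qquad\|B_1G_\Lambda B_2\|\le X\|B_1\|\,\|B_2\|.\tag{7}$$

The third bound is Lemma 2. It holds for random $B_1,B_2,\Lambda$, provided they do not depend on $\lambda$ or $\eta$. The second follows by taking the expectation of (4). For the first, a point lies within $r$ of $c$ with probability at most $Cr$, and the other points contribute at most $Cr^{1-\alpha}$ to the expectation of (4). Taking $r=t^{-1/\alpha}$ bounds the probability of $\|U_c^\pm\|^2>t$ by $Ct^{-1/\alpha}$. Note that $\theta(Q)$ is tame by (7).

**Lemma 3.** *(i) As $\ell\to\infty$, $\theta((0,\ell))\to0$ in $\mathbf P$-probability.*

*(ii) Let $Q_i=(a_i,b_i)$, $i=1,2$, be deterministic blocks of length $\ell\ge1$, with $a+\ell\le a_1$, $b_1+\ell\le a_2$ and $b_2+\ell\le b$. Whenever $Q_1,Q_2\subset\Lambda$,*

$$\|U_b^-G_\Lambda(U_a^+)^*\|\le X\,[\ell^{-\kappa}+\theta(Q_1)\theta(Q_2)].$$

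*Proof.* (i) Choose the integer $c\in(0,\ell)$ minimizing $\phi$, and put $h=\|U_c^+\|+\|U_c^-\|$. By Lemma 1, $h\to0$ almost surely. By (3), replacing $U_\ell^-$ by $U_\ell^-1_{>c}$ and $U_0^+$ by $U_0^+1_{<c}$ changes each by at most $h$ in norm. Now (5) and (7) give $\theta((0,\ell))\le X(h+h^2)$.

(ii) Put $B=1_{<a_1}(U_a^+)^*$. By (3) and (7), $\|(U_a^+)^*-B\|\le X\ell^{-\kappa}$, so it suffices to bound $U_b^-G_\Lambda B$. For $c\ge b_i+\ell$, equations (3), (5) and (6) give

$$U_c^-G_\Lambda B=T_{c-b_i}U_{b_i}^-G_\Lambda B+U_c^-1_{>b_i}G_{\Lambda\cap(a_i,\infty)}(U_{b_i}^+)^*\,(T_\ell+\tau_{Q_i})\,U_{a_i}^-G_\Lambda B.$$

Hence, by (7),

$$\|U_c^-G_\Lambda B\|\le X\,[\ell^{-\kappa}+\theta(Q_i)\,\|U_{a_i}^-G_\Lambda B\|].$$

Use this with $(c,i)=(b,2)$ and then with $(c,i)=(a_2,1)$. The remaining factors $\theta(Q_2)$ and $\|U_{a_1}^-G_\Lambda B\|$ are tame. ∎

Two opaque blocks thus make a much more opaque one. We now iterate this. Since only two good blocks are needed at each step, it is enough to control the *proportion* of bad blocks, and this requires no independence.

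Let $\Lambda$ be a possibly random interval, not depending on $\lambda$, with integer or infinite endpoints and with $0$ in its closure. Put $\Lambda(n)=\Lambda\cap\{|x|>n\}$. We say that a statement holds *eventually* if it holds for all $n=2^j\ge n_*$, with $\mathbf P$-probability tending to one as $n_*\to\infty$, uniformly in $\Lambda$ and in the diagonal. By a union bound, any $O(\log n)$ tame variables at scale $n$ are eventually at most $n^\epsilon$, for each $\epsilon>0$.

**Lemma 4.** *There is $\delta>0$ such that, eventually,*

$$\sup_\eta\|U_{2n}^-G_{\Lambda(n)}(U_n^+)^*\|\le n^{-\delta/2}.$$

*Proof.* Let $p\le1$ be a tail exponent for $X$ in Lemma 3(ii), and put $\delta=\min(1/4,\kappa p/16)$. Fix a small $\epsilon_0$. By Lemma 3(i) there is an integer $\ell_0$ with $\ell_0^{-\kappa}\le\epsilon_0^2$ and $\mathbf P(\theta((0,\ell_0))>\epsilon_0)\le\epsilon_0$. Define

$$\epsilon_{j+1}=\epsilon_j^{1+\delta},\qquad N_j=\lceil\epsilon_j^{-p/8}\rceil,\qquad\ell_{j+1}=N_j\ell_j.$$

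By induction $\ell_j^{-\kappa}\le\epsilon_j^2$.

The blocks of level $j$ are $(k\ell_j,(k+1)\ell_j)$, $k\ge0$. Such a block is *good* if $\theta\le\epsilon_j$, and *bad* otherwise. A block of level $0$ is *defective* if it is bad. A block of level $j+1$ is *defective* if it is bad although it contains five good blocks of level $j$.

Among five good blocks, the second and the fourth satisfy the spacing conditions of Lemma 3(ii). So a defect at level $j+1$ forces one of at most $N_j^2$ tame variables to exceed $\epsilon_{j+1}/(2\epsilon_j^2)\ge\epsilon_j^{-3/4}/2$. A block of level $j$ is therefore defective with probability at most $d_j$, where

$$d_0=\epsilon_0,\qquad d_{j+1}=C\epsilon_j^{p/2}.$$

The sum $\sigma=\sum_j\sqrt{d_j}$ tends to zero with $\epsilon_0$.

At each level the defect indicators form a stationary sequence in $k$. Apply the maximal ergodic inequality to each level. Outside an event of probability at most $\sigma$, for all $j$ and all $K$, the proportion of defective blocks among the first $K$ blocks of level $j$ is at most $\sqrt{d_j}$. We work outside this event.

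Let $f_j$ be the supremum over $K$ of the proportion of bad blocks among the first $K$ blocks of level $j$. A bad block of level $j+1$ that is not defective contains at least $N_j-4$ bad blocks of level $j$. Thus

$$f_0\le\sqrt{d_0},\qquad f_{j+1}\le\frac{N_j}{N_j-4}\,f_j+\sqrt{d_{j+1}}.$$

For small $\epsilon_0$ this gives $f_j\le2\sigma\le1/10$ for all $j$.

Given a large dyadic $n$, choose $j$ with $100\ell_j\le n<100\ell_{j+1}$. The interval $(n,3n/2)$ contains at least $0.35\,n/\ell_j-2\ge5$ good blocks of level $j$. If this interval lies in $\Lambda$, Lemma 3(ii) bounds the norm in the statement by $2\epsilon_j^2$ times the largest of $O(N_j^2)$ tame variables. The norm is then at most $\epsilon_j$, except on an event of probability $C\epsilon_j^{p/2}$. Each $j$ serves $O(\log N_j)$ dyadic values of $n$, so these probabilities are summable. Moreover $N_i\le\epsilon_i^{-p/4}$ for small $\epsilon_0$, so

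$$n\le100\,\ell_0\prod_{i\le j}N_i\le100\,\ell_0\,\epsilon_j^{-1/\delta}.$$

Hence $\epsilon_j\le n^{-\delta/2}$ for large $n$.

If $(n,3n/2)\not\subset\Lambda$, then $U_{2n}^-1_\Lambda=T_{n/2}U_{3n/2}^-1_\Lambda$, and the norm is at most $Xn^{-\kappa}$ by (7). Finally, $\sigma$ can be made arbitrarily small without changing $\delta$. ∎

The same estimate holds on the left of the origin, by reflection. These small powers are enough to make the resolvent square summable. Let $w$ be multiplication by $(1+|x|)^{-\alpha}$.

**Proposition 5.** *For $0<\kappa'<\kappa$, the random variable*

$$Z=\sup_\eta\,\sup_{R\ge0}\,(1+R)^{\kappa'}\,\|1_{|x|\ge R}\,G_\Lambda w\|$$

*satisfies $\mathbf P(Z>M)\to0$ as $M\to\infty$, uniformly in $\Lambda$ and in the diagonal.*

*Proof.* Put $\Psi=G_\Lambda w$, $n_j=2^j$ and $G_j=G_{\Lambda(n_j)}$. Let $\chi_j$ project on $n_j<|x|<n_{j+1}$. Define maps into $L^2(\nu)\oplus L^2(\nu)$ by

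$$E_j=(U_{n_j}^-,U_{-n_j}^+)\,1_{|x|<n_j},\qquad W_j=(U_{n_j}^+,U_{-n_j}^-).$$

By (3), the coupling from $|x|<n_j$ to $|x|>n_j$ is $-W_j^*E_j$. With $u_j=E_j\Psi$ we therefore have

$$1_{|x|>n_j}\Psi=G_j(W_j^*u_j+w),\tag{8}$$

$$u_j=E_j1_{|x|<1}\Psi+\sum_{i<j}E_j\chi_iG_i(W_i^*u_i+w).\tag{9}$$

The norms $\|E_j\|$ and $\|W_j\|$ are tame. First moments give, for $i\le j-2$,

$$\|E_j\chi_i\|\le Xn_i^{1/2}n_j^{-\alpha/2},\qquad\|E_j1_{|x|<1}\|\le Xn_j^{-\alpha/2},$$

and, for all $j$,

$$\|\chi_j\|\le Xn_j^{1/2},\qquad\|1_{|x|>n_j}w\|\le Xn_j^{1/2-\alpha}.$$

For the term $i=j-1$ we claim that eventually $\|E_j\chi_{j-1}G_{j-1}W_{j-1}^*\|\le n_j^{-\delta/4}$. Write $n=n_{j-1}$. By reflection it suffices to treat the component $U_{2n}^-\chi_{j-1}$ of $E_j\chi_{j-1}$. This differs from both $U_{2n}^-$ and $U_{2n}^-1_{>n}$ by at most $\|T_nU_n^-\|\le Xn^{-\kappa}$. The component $(U_n^+)^*$ of $W_{j-1}^*$ is then controlled by Lemma 4. For the component $(U_{-n}^-)^*$, use (5) with $c=0$. The first factor there is $G_{\Lambda\cap(n,\infty)}(T_nU_n^+)^*$, so this contribution is at most $Xn^{-\kappa}$. The claim follows.

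Fix $0<\epsilon<(\kappa-\kappa')/2$. Insert these bounds in (9), use (7), and note that $1/2-\alpha<-\alpha/2$. Eventually, and for all $\eta$,

$$\|u_j\|\le n_j^{-\delta/4}\|u_{j-1}\|+n_j^{\epsilon-\alpha/2}\mu_j,\qquad\mu_j=1+\sum_{i<j}n_i^{1/2}\|u_i\|.\tag{10}$$

Multiplying by $n_j^{1/2}$ gives

$$\mu_{j+1}\le\big(1+2n_j^{-\delta/4}+n_j^{\epsilon-\kappa}\big)\mu_j.$$

The product of these factors converges, so $\mu_j$ is bounded. Then (10) shows that $n_j^{\alpha/2-\epsilon}\|u_j\|$ is bounded. By (8) and (7), eventually

$$\|\chi_j\Psi\|\le n_j^{1/2+\epsilon}\big(\|u_j\|+n_j^{1/2-\alpha}\big)\le C'n_j^{2\epsilon-\kappa}.$$

Here $C'$ is controlled by $n_*$ and by the finitely many variables $\sup_\eta\|u_i\|$ with $n_i<n_*$. These variables and $\sup_\eta\|1_{|x|<n_*}\Psi\|$ are tight by (7). Summing over the shells proves the proposition. ∎

We return to the Hessian (2). Proposition 5 concerns Lebesgue almost every $\lambda$. We must still exclude that spectral weight sits on the exceptional set, and this is done by the balance of forces. Let $b_{ij}=e_i-e_j$, and define the *stress* across the $k$-th gap by

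$$S_k=\sum_{i\le k<j}|J'(x_j-x_i)|\;b_{ij}b_{ij}^{T}\ \ge\ 0.$$

For $c\in(x_k,x_{k+1})$ we have $|J'(x_j-x_i)|\le C|x_i-c|^{-\gamma}|x_j-c|^{-\gamma}$, so $\mathrm{Tr}\,S_k\le C\phi(c)^2$. Lemma 1, and differentiation of $A=\sum_{i<j}J(x_j-x_i)b_{ij}b_{ij}^T$, give

$$\liminf_{k\to\infty}\mathrm{Tr}\,S_k=0,\qquad\frac{\partial A}{\partial x_k}=S_k-S_{k-1}.\tag{11}$$

We are now ready for the main result.

**Theorem 1.** *Let $\omega$ satisfy (L1) and (L2), and let $J$ satisfy (1). Almost surely, $A$ has pure point spectrum, every eigenvalue has finite multiplicity, and every eigenvector satisfies*

$$\sum_{|x|\ge R}|\psi(x)|^2=O(R^{\,1-\alpha+\epsilon})\quad\text{for all }\epsilon>0.\tag{12}$$

*A fixed set of Lebesgue measure zero almost surely contains no eigenvalue. In particular, the averaged density of states is absolutely continuous.*

*Proof.* Fix a Borel null set $\mathcal N_0$. Call an eigenvalue *regular* if it lies outside $\mathcal N_0$, has finite multiplicity, and all its eigenvectors satisfy (12). Let $\Pi$ project on the orthogonal complement of the regular eigenspaces. It is a measurable function of $\omega$, since eigenvalues and their projections can be enumerated measurably. We must show that $\Pi=0$.

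Fix an open interval $\Delta$ with rational endpoints. Condition on $\omega\setminus\Delta$ and on the presence of exactly one particle in $\Delta$. Write $A(t)$ for the Hessian when this particle is at $t$, and $P_t$, $G_t$, $\Pi_t$ for the corresponding spectral measure, resolvent and projection. We identify the Hilbert spaces through the particle labels.

Apply Proposition 5 with $\Lambda=\mathbb R$, for countably many $I$ and $\kappa'$. By Fubini's theorem there are almost surely a position $t_0\in\Delta$ and a Borel null set $\mathcal N\supset\mathcal N_0$ such that, for the operator $A(t_0)$, we have $Z<\infty$ for all $\lambda\notin\mathcal N$ and all $\kappa'<\kappa$.

The difference $A(t)-A(t_0)$ is supported on the diagonal and on one row and column. Its entries involving a particle $y$ are $O((1+|y|)^{-\alpha-1})$. It is therefore continuously differentiable in trace norm, and

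$$A(t)-A(t_0)=wK(t),\qquad\|K(t)\|<\infty.\tag{13}$$

*First, $\Pi_t$ is carried by $\mathcal N$ for every $t$.* This is the argument of [13]. Let $\lambda\notin\mathcal N$. Since $w$ has dense range and $Z<\infty$, $\lambda$ is not an eigenvalue of $A(t_0)$. By the spectral theorem, $G_{t_0}(\lambda+i\eta)w$ converges in Hilbert–Schmidt norm, as $\eta\to0$, to an operator $B$ with $(A(t_0)-\lambda)B=w$. By (13),

$$\ker(A(t)-\lambda)=\ker(1+BK(t)).$$

This space is finite dimensional, because $BK(t)$ is compact. Its vectors lie in the range of $B$, so they satisfy (12). Hence every eigenvalue outside $\mathcal N$ is regular.

If the kernel is trivial, $1+BK(t)$ is invertible. The identity $(1+G_{t_0}wK(t))\,G_tw=G_{t_0}w$ then shows that $\|G_t(\lambda+i\eta)w\|$ stays bounded as $\eta\to0$. So the measure $\mathrm{Tr}(wP_t(\cdot)w)$ gives mass $O(r^2)$ to $(\lambda-r,\lambda+r)$. A measure gives no mass to the set where its derivative vanishes. Thus $P_t$ does not charge the set of such $\lambda$, and $\Pi_t$ equals $P_t$ of a subset of $\mathcal N$.

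*Second, the modes in $\mathcal N$ exert no force.* Consider the finite signed measure $F_t(\cdot)=\mathrm{Tr}(\dot A(t)P_t(\cdot))$. Krein's theorem [14] states that, for self-adjoint operators with trace class difference, the trace of the difference of the resolvents is $-\int\xi(\lambda)(\lambda-z)^{-2}d\lambda$ with $\xi\in L^1$. On the other hand, differentiating the resolvent gives, for $t_1<t_2$ in $\Delta$,

$$\mathrm{Tr}\,[G_{t_2}(z)-G_{t_1}(z)]=-\int_{t_1}^{t_2}dt\int\frac{F_t(d\lambda)}{(\lambda-z)^2}.$$

Therefore $\int_{t_1}^{t_2}F_t\,dt=\xi(\lambda)\,d\lambda$, which is the Birman–Solomyak formula. In particular $\int_{t_1}^{t_2}F_t(\mathcal N\cap I')\,dt=0$ for all $t_1,t_2$ and every rational interval $I'$. For almost every $t$, the restriction of $F_t$ to $\mathcal N$ thus vanishes identically. By the first step, $\mathrm{Tr}(\dot A(t)\Pi_t)=0$ for almost every $t$.

*Third, the stress vanishes.* By (L2) the actual position $t$ has a density, and every particle is alone in some rational interval. By (11), almost surely $\mathrm{Tr}(S_k\Pi)=\math{Tr}(S_{k-1}\Pi)$ for all $k$. The common value lies between $0$ and $\inf_k\mathrm{Tr}\,S_k=0$. Since $J'$ never vanishes, $\Pi\,b_{k,k+1}=0$ for every $k$. Every vector in the range of $\Pi$ is then constant, and hence zero in $\ell^2$. ∎

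As a consequence, harmonic vibrations do not spread. For each $f\in\ell^2(\omega)$, approximating $f$ by a finite sum of eigenvectors gives $\sup_t\|1_{|x|>R}\cos(t\sqrt A)f\|\to0$ as $R\to\infty$.

We finally turn to the quantity measured in [3], the inverse participation ratio $Y(\psi)=\sum_x|\psi(x)|^4$ of a normalized eigenvector of a finite matrix. Theorem 1 does not settle its behaviour, because in a finite sample distant modes could hybridize. For integer $L$, consider the Hessian of the finite configuration $\omega\cap(0,L)$, which has zero row sums. Let $\mathcal D_L(\epsilon)$ be the number of its eigenvalues, with multiplicity, that admit a normalized eigenvector with $Y<\epsilon$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\lim_{\epsilon\to0}\ \limsup_{L\to\infty}\ \frac1L\,\mathbb E\,\mathcal D_L(\epsilon)=0.$$

*Proof.* It suffices to treat sequences $\epsilon_n\to0$ and $L_n\to\infty$. Let $\Lambda_n=(-a,L_n-a)$, with $a$ uniform in $\{0,\dots,L_n-1\}$ and independent of $\omega$. Let $A^n$ and $S_k^n$ be the Hessian and the stresses of $\omega\cap\Lambda_n$. Let $\Pi_n$ be the spectral projection of $A^n$ on the eigenvalues admitting an eigenvector with $Y<\epsilon_n$. By translation invariance,

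$$\frac1{L_n}\,\mathbb E\,\mathcal D_{L_n}(\epsilon_n)=\mathbb E\sum_{x\in\omega\cap(0,1)}\|\Pi_ne_x\|^2.$$

By dominated convergence, we need only show that $\Pi_ne_k\to0$ in probability for each $k$. Since $A^n\ge0$, the spectral weight of $e_k$ above $\lambda_1$ is at most $A_{kk}/\lambda_1$. We may therefore restrict $\Pi_n$ to eigenvalues in a fixed interval $I=[0,\lambda_1]$.

Proposition 5 applies to $A^n$, uniformly in $n$. To see this, tile the line by translates of $\Lambda_n$, and let the diagonal entry at $x$ be the sum of $J(|x-y|)$ over the other particles in the same tile. This diagonal is jointly invariant with $\omega$ under integer shifts, and the restriction of the resulting operator to $\Lambda_n$ is $A^n$.

Condition as before on a single particle in $\Delta$. The probability that $\Delta\subset\Lambda_n$ tends to one. Draw the reference position $t_0$ from the conditional law of the particle, and let $\mathcal T\subset\Delta$ be a compact interval containing $t_0$. Constants below may depend on $\omega\setminus\Delta$, $t_0$, $\mathcal T$ and $I$, but not on $n$. We claim that, for some $\zeta>0$ and every Borel set $\mathcal N\subset I$,

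$$\int_{\mathcal T}\sum_i|\dot\lambda_i(t)|\,1_{\mathcal N}(\lambda_i(t))\,dt\le C|\mathcal N|^\zeta,\tag{14}$$

where $\lambda_i(t)$ are the analytic eigenvalue branches of $A^n(t)$. As in other problems without monotonicity [21], we use analyticity in the random parameter.

By (1), $A^n(t)$ is analytic in the strip $\mathrm{Re}\,t\in\Delta$. Let $v$ be multiplication by $(1+|x|)^{-\gamma/2}$, which is Hilbert–Schmidt, and write $A^n(t)-A^n(t_0)=v\tilde K(t)v$. In a fixed complex neighbourhood of $\mathcal T$, the matrix $\tilde K(t)$ is a diagonal with entries $O((1+|y|)^{-\gamma})$ plus a bounded matrix of rank at most two. For $1/\gamma<p<1$, the sum of the $p$-th powers of its singular values is therefore bounded. Let $G=(A^n(t_0)-\lambda)^{-1}$. The function

$$t\mapsto\frac{\det(A^n(t)-\lambda)}{\det(A^n(t_0)-\lambda)}=\det\big(1+vGv\,\tilde K(t)\big)$$

equals one at $t_0$. Since $\log(1+y)\le y^p/p$, its modulus is at most $\exp(C\|vGv\|^p)$. By Jensen's formula it has at most $C\|vGv\|^p$ zeros in $\mathcal T$. By a change of variables on each branch, the left side of (14) is at most the integral of this number over $\lambda\in\mathcal N$. Hölder's inequality and Lemma 2, with $p<q<1$, give (14) with $\zeta=1-p/q$.

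Now let $\mathcal N_{n,M}=\{\lambda\in I:Z>M\}$, where $Z$ refers to $A^n(t_0)$ and $\kappa'=\kappa/2$. By Proposition 5, $\sup_n\mathbb E|\mathcal N_{n,M}|\to0$ as $M\to\infty$. Let $t\in\mathcal T$, and let $\psi$ be a normalized eigenvector of $A^n(t)$ with eigenvalue in $I\setminus\mathcal N_{n,M}$. The factorization (13) holds for $A^n$ with $\|K(t)\|\le C$, and $\psi=-GwK(t)\psi$. Hence

$$\|1_{|x|\ge R}\,\psi\|\le CM(1+R)^{-\kappa'}.$$

Half of the weight of $\psi$ thus lies on a number of particles bounded independently of $n$, and $Y(\psi)$ is bounded below. For fixed $M$ and large $n$, all the eigenvalues selected by $\Pi_n(t)$ therefore lie in $\mathcal N_{n,M}$.

The trace $\mathrm{Tr}(\dot A^n(t)\Pi_n(t))$ is the sum of $\dot\lambda_i(t)$ over the selected branches. So (14) gives

$$\int_{\mathcal T}\big|\mathrm{Tr}(\dot A^n(t)\Pi_n(t))\big|\,dt\le C|\mathcal N_{n,M}|^\zeta.$$

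Let $n\to\infty$, then $M\to\infty$, and then let $\mathcal T$ exhaust $\Delta$. Since the actual position has a density, we obtain, for each $k$,

$$\mathrm{Tr}\big((S_k^n-S_{k-1}^n)\Pi_n\big)\to0\quad\text{in probability}.$$

For every $k'>k$,

$$\mathrm{Tr}(S_k^n\Pi_n)\le\min_{k<l\le k'}\mathrm{Tr}\,S_l+\sum_{l=k+1}^{k'}\big|\mathrm{Tr}\big((S_l^n-S_{l-1}^n)\Pi_n\big)\big|.$$

Let $n\to\infty$ and then $k'\to\infty$. By (11) the left side tends to zero in probability, and so does $\Pi_nb_{k,k+1}$. Finite combinations of the vectors $b_{k,k+1}$ are dense in $\ell^2(\mathbb Z)$, so $\Pi_ne_k\to0$ in probability. ∎

To summarize, all the Instantaneous Normal Modes of a one-dimensional liquid satisfying (L1), (L2) and (1) are localized. The extended band observed in [3] is a property of the ensemble with independent couplings, and the soft-sphere liquid does not share it at any density. Some hypothesis like (L2) is necessary, since a randomly shifted lattice satisfies (L1) and has only plane waves. Even the number rigidity of the logarithmic gas [18], however, does not restore propagation.

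The method has clear limits. It gives no bound on the localization length, and we do not claim that the exponent in (12) is optimal. The positivity of the stress uses $J'<0$, so the Lennard-Jones potential is not covered. In higher dimensions, where unstable modes appear and the connection with the glass transition arises [2], a hole no longer cuts the system in two, and our results say nothing about the mobility edges.

---

[1] T. Keyes, J. Phys. Chem. A **101**, 2921 (1997).

[2] S. D. Bembenek and B. B. Laird, Phys. Rev. Lett. **74**, 936 (1995).

[3] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **83**, 108 (1999).

[4] G. Biroli and R. Monasson, J. Phys. A **32**, L255 (1999).

[5] S. Ciliberti, T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, arXiv:cond-mat/0403122.

[6] H. Kunz and B. Souillard, Commun. Math. Phys. **78**, 201 (1980).

[7] S. Kotani, in *Stochastic Analysis* (North-Holland, 1984), p. 225; B. Simon, Commun. Math. Phys. **89**, 227 (1983).

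[8] V. Jakšić and S. Molchanov, Rev. Math. Phys. **11**, 103 (1999).

[9] H. Jiang and Y. Shi, arXiv:2611.02724; see also arXiv:2612.05335.

[10] H. Ammari, S. Barandun, J. Qiu and A. Uhlmann, arXiv:2607.04971; H. Ammari, X. Fu, W. Jing, J. Qiu and A. Uhlmann, arXiv:2611.03286.

[11] B. Simon and T. Spencer, Commun. Math. Phys. **125**, 113 (1989); W. Kirsch, S. Molchanov and L. Pastur, Funct. Anal. Appl. **24**, 176 (1990).

[12] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

[13] B. Simon and T. Wolff, Comm. Pure Appl. Math. **39**, 75 (1986); J. S. Howland, J. Funct. Anal. **74**, 52 (1987).

[14] M. G. Krein, Mat. Sb. **33**, 597 (1953); M. Sh. Birman and M. Z. Solomyak, J. Soviet Math. **3**, 408 (1975).

[15] D. Ruelle, Commun. Math. Phys. **18**, 127 (1970).

[16] D. Dereudre and T. Vasseur, Ann. Probab. **51**, 1025 (2023).

[17] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

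[18] D. Dereudre, A. Hardy, T. Leblé and M. Maïda, Comm. Pure Appl. Math. **74**, 172 (2021).

[19] M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker and G. Stolz, Invent. Math. **163**, 343 (2006).

[20] J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981), Chapters I and III.

[21] A. Elgart, M. Shamis and S. Sodin, J. Eur. Math. Soc. **16**, 909 (2014).
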